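\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\asc}{asc}
\DeclareMathOperator{\cut}{cut}
\newcommand{\R}{\mathbb{R}}

\title{Optimal conditioning of nonlocal error bounds\\ for piecewise affine functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A piecewise affine function $f$ has an error bound on every bounded set, and this property survives any piecewise affine change of variables. The condition number of the bound, that is, the ratio of the Lipschitz constant to the error bound constant, depends on the variables. We determine how small it can be made. If zero is a regular value of $f$ and $\R^d$ carries the maximum norm, then the infimum over all piecewise affine homeomorphisms equals $1 + 2 \sup B(x)/f(x)$, where $B(x)$ is the least total ascent of $f$ on a path from $x$ to the solution set. The same formula holds for global error bounds of coercive functions. In particular, a function without spurious local minima is almost a distance function in suitable coordinates, whatever its saddle points and local maxima. For the Euclidean norm the formula holds up to a factor $O(\sqrt{\ln d})$, and in the plane the best possible factor is $2/\sqrt{3}$.
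\end{abstract}

\section{Introduction}

An error bound estimates the distance to the solution set $S(f) = \{ x \mid f(x) \le 0 \}$ by the residual $[f]_+ = \max\{ f, 0 \}$. Hoffman \cite{Hoffman} obtained such a bound for linear inequalities. For nonconvex piecewise affine functions, Robinson \cite{Robinson} proved it at points with small residual, and Gowda \cite{Gowda} found when it is global. Dolgopolik \cite{Dolgopolik} showed that the best constant $\tau(f, V)$ of the bound on a set $V$ is positive whenever $V$ is bounded, and gave conditions for its positivity on unbounded sets.

These theorems concern the existence of a bound. Its quality is measured by the condition number $\kappa(f, V) = L(f)/\tau(f, V)$, where $L(f)$ is the Lipschitz constant of the residual. This ratio controls the rate of subgradient methods for sharp convex and weakly convex problems \cite{Polyak,Davis}. For linear systems there are exact formulas for the Hoffman constant \cite{Pena}, and related condition measures can be improved by linear transformations \cite{EpelmanFreund}.

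The nonconvex setting of \cite{Dolgopolik} admits far more transformations, since it is invariant under all piecewise affine homeomorphisms $H$ of $\R^d$. It is then natural to ask how much of the ill-conditioning of a nonlocal error bound is intrinsic, and how much is due to the choice of variables. The aim of this article is to compute
\[
  \kappa^*(f, V) = \inf_H \kappa\big( f \circ H, H^{-1}(V) \big).
\]

Let $B_f(x)$ be the least total amount by which $[f]_+$ has to rise along a path from $x$ to $S(f)$. We prove that for the maximum norm
\begin{equation} \label{eq:Formula}
  \kappa^*(f, V) = 1 + 2 \sup_{x \in V \setminus S(f)} \frac{B_f(x)}{f(x)},
\end{equation}
provided zero is a regular value of $f$ and either $V$ is bounded, or $V = \R^d$ and $f$ is coercive. All but finitely many values are regular. Thus, the only intrinsic source of ill-conditioning is the need to climb out of spurious local minima. Saddle points, local maxima, flat parts and the topology of $S(f)$ cost nothing by themselves. For the Euclidean norm we show that $\kappa^*$ exceeds the right-hand side of \eqref{eq:Formula} by a factor of at most $\sqrt{(5 + \ln d)/2}$. In the plane the worst factor is exactly $2/\sqrt{3}$; we do not determine it for $d \ge 3$. The results are existence theorems and give no bound on the number of pieces of $H$.

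The closest earlier results known to us are global normal forms of smooth functions. Gr\"une, Sontag and Wirth \cite{Grune} transform a proper function whose only critical point is its minimiser into a function of the norm. Boumal, Criscitiello and Rebjock \cite{Boumal} transform smooth globally Polyak-{\L}ojasiewicz functions into sums of squares (see also \cite{Sontag}). These theorems are exact, but they require every critical point to be a global minimiser, and their coordinates are built from the gradient flow. Here arbitrary critical points are allowed away from the zero level, and their effect is computed.

Several ingredients are adapted from elsewhere. The quantity $[f]_+ + 2 B_f$ is a distance in the length metric of the Reeb graph (see, e.g. \cite{Memoli}). Lemma~\ref{lem:Deformation} is a piecewise affine version of Moser's path method \cite{Moser}. Lemma~\ref{lem:Preparation} is related to the theorem of Boege, Hinojosa and Verjovsky \cite{Boege} that a closed smooth hypersurface can be isotoped into a cubical grid. Spreading a set through the space by thin fingers is a standard topological device, used for instance by Weinstein \cite{Weinstein} in his study of cut loci.

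Section~\ref{sect:Prelim} contains definitions and three geometric tools. The function $B_f$ and the lower estimate of $\kappa^*$ are discussed in Section~\ref{sect:Ascent}. The upper estimate is proved in Subsection~\ref{subsect:Bounded} for bounded sets and in Subsection~\ref{subsect:Global} for the whole space, and Subsection~\ref{subsect:Euclid} deals with its sharpness in the Euclidean plane. In Section~\ref{sect:Systems} we apply the results to systems of inequalities and show that equations behave differently.

\section{Preliminaries}
\label{sect:Prelim}

Throughout the article $d \ge 2$. A map defined on a finite union of polyhedral sets is \textit{piecewise affine}, if its domain is covered by finitely many polyhedral sets on each of which it is affine. Equivalently, it is continuous and its graph is semilinear, i.e. is described by a first-order formula in linear inequalities. Such maps are Lipschitz continuous when the domain is $\R^d$ or is compact. The piecewise affine homeomorphisms of $\R^d$ form a group, denoted by $\mathcal{H}$.

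Let $f \colon \R^d \to \R$ be piecewise affine with $S(f) \ne \emptyset$, and let $V \not\subseteq S(f)$. Denote by $L(f)$ the Lipschitz constant of $[f]_+$ on $\R^d$, and put
\[
  \tau(f, V) = \inf_{x \in V \setminus S(f)} \frac{f(x)}{\dist(x, S(f))}, \qquad
  \kappa(f, V) = \frac{L(f)}{\tau(f, V)}.
\]
As above, $\kappa^*(f, V)$ is the infimum of $\kappa(f \circ H, H^{-1}(V))$ over $H \in \mathcal{H}$. By \cite{GorokhovikZorko} one can write $f = \min_{i \in I} f_i$ with finitely many convex piecewise affine functions $f_i$. Let $f_i^* = \inf f_i$. The following result \cite[Thms.~4, 5 and Cor.~2]{Dolgopolik} ensures that the condition numbers studied below are finite.

\begin{theorem}[Dolgopolik]
One has $\tau(f, V) > 0$ for every bounded $V$. If $f$ is coercive, or if $f_i^* \le 0$ for all $i \in I$, then $\tau(f, \R^d) > 0$.
\end{theorem}

We write ``$\partial_v f \ge a$ on $O$'', if $\langle \nabla f(x), v \rangle \ge a$ for almost all $x \in O$. A number $c$ is a \textit{regular value} of $f$, if for every $x$ with $f(x) = c$ there is $v$ such that $\partial_v f \ge 1$ near $x$. This means that the Clarke subdifferential at such points does not contain zero. Only finitely many values are not regular. Indeed, take a polyhedral complex on whose cells $f$ is affine. If $f$ is nonconstant on the cell containing $x$ in its relative interior, then a suitable $v$ can be found parallel to this cell.

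For $a \ge 0$ let $\cut(t, a) = \max\{ -a, \min\{ t, a \} \}$. Our first tool shows that two functions differ by a change of variables if they have common directions of growth.

\begin{lemma} \label{lem:Deformation}
Let $g_0, g_1 \colon \R^d \to \R$ be piecewise affine. Suppose that there are $d$-dimensional polyhedral sets $C_1, \ldots, C_m$, vectors $v_k$ with $\| v_k \| \le \lambda$, and piecewise affine functions $\psi_k \ge 0$ vanishing outside $C_k$, such that
\[
  |g_1 - g_0| \le \psi_1 + \ldots + \psi_m, \qquad \partial_{v_k} g_0 \ge 1, \quad \partial_{v_k} g_1 \ge 1 \text{ on } C_k.
\]
Then $g_1 = g_0 \circ H$ for some $H \in \mathcal{H}$ that fixes every point at which $g_0 = g_1$ and satisfies $\| H(x) - x \| \le 3 \lambda \sup |g_1 - g_0|$ for all $x$.

In particular, this is so if $g_0 = g_1$ outside a compact set, near each point of which $\partial_v g_0 \ge 1$ and $\partial_v g_1 \ge 1$ for some $v$ with $\| v \| \le \lambda$.
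\end{lemma}

\begin{proof}
Put $w = g_1 - g_0$ and $w_k = \cut(w, \psi_1 + \ldots + \psi_k)$. Then $w_0 = 0$, $w_m = w$, and $\sum_k |w_k - w_{k - 1}| = |w|$. Join $g_0$ to $g_1$ by the chain of functions
\[
  g_{jk} = g_0 + (j w + w_k)/n, \qquad 0 \le j < n, \quad 0 \le k \le m.
\]
For large $n$ all of them satisfy $\partial_{v_i} g_{jk} \ge 1/2$ on $C_i$ for every $i$. The functions $g_{j, k - 1}$ and $g_{jk}$ coincide outside $\interior C_k$. Hence they map the intersection of $C_k$ with any line parallel to $v_k$ increasingly onto the same interval. Sliding points of $C_k$ along these lines, we get a bijection $J_{jk}$, equal to the identity outside $C_k$, such that
\[
  g_{jk} = g_{j, k - 1} \circ J_{jk}, \qquad \| J_{jk}(x) - x \| \le 2 \lambda |w_k(x) - w_{k - 1}(x)| / n.
\]
This estimate and the uniqueness of the slide imply that $J_{jk}$ is continuous. The same applies to its inverse, and its graph is semilinear, so $J_{jk} \in \mathcal{H}$. Let $H$ be the composition of all these maps. If $w$ is bounded, then by the Lipschitz continuity of the $w_k$ the $m$ maps with the same $j$ together move a point by at most $2 \lambda \sup |w| / n + O(n^{-2})$. This gives the required estimate for large $n$.

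For the last statement, cover the compact set by the interiors of finitely many small cubes $C_k$. As $\psi_k$ take a large multiple of the $\ell_\infty$-distance to the complement of $C_k$.
\end{proof}

The second tool produces piecewise affine collars with controlled fibres.

\begin{lemma} \label{lem:Collar}
Let $P' \subset \interior P$ be $d$-dimensional polytopes and $\ell > 0$. Let $\partial P$ be subdivided into a complex of polytopes $F$, with a vector $w_z$ attached to each vertex $z$. Suppose that the polytopes $\widehat{F} = \co\{ z, z + \ell w_z \mid z \text{ is a vertex of } F \}$ subdivide $P \setminus \interior P'$, and that the correspondence $(z, 0) \mapsto z$, $(z, \ell) \mapsto z + \ell w_z$ is an isomorphism from the complex of prisms $F \times [0, \ell]$ to this subdivision. Then there is a piecewise affine homeomorphism $\Gamma \colon \partial P \times [0, \ell] \to P \setminus \interior P'$ such that:
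\begin{enumerate}
\item for $y \in F$ the polygonal path $\Gamma(y, \cdot)$ starts at $y$, has a number of links bounded in terms of $d$, and has velocities in $\co\{ w_z \mid z \text{ is a vertex of } F \}$;
\item a function that is affine on each $\widehat{F}$, equals $0$ on $\partial P$ and equals $\ell$ on $\partial P'$ takes the value $t$ at $\Gamma(y, t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the simplicial isomorphism of the barycentric subdivisions, the barycentre of a cell being the mean of its vertices. A maximal chain of faces of $F \times [0, \ell]$ passes at some step from a base of a prism $G \times [0, \ell]$ to that prism. The corresponding edge of the simplex is vertical, and $\Gamma$ maps it with velocity equal to the mean of $w_z$ over the vertices of $G$. This proves the first statement. The second one holds at the barycentres, and therefore everywhere.
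\end{proof}

From now on $\| \cdot \|$ is either the maximum norm or the Euclidean norm. In the first case put $\gamma = 1$. In the second case put
\[
  \gamma = \Big( \sum_{k = 1}^{d + 1} (\omega_k - \omega_{k - 1})^2 \Big)^{1/2}, \qquad
  \omega_k = \sqrt{\frac{k(d + 1 - k)}{d + 1}}.
\]
For $d = 2$ this gives $\gamma = 2/\sqrt{3}$. In general, $0 \le \omega_k - \omega_{k - 1} \le \sqrt{k} - \sqrt{k - 1}$ for $k \le (d + 1)/2$. By symmetry $\gamma^2 \le 2 + \frac{1}{2} \sum_{k = 1}^d \frac{1}{k} \le (5 + \ln d)/2$. The third tool is a tiling adapted to the norm.

\begin{lemma} \label{lem:Tiling}
There are a lattice $\Lambda$ with a basis $b_1, \ldots, b_d$, $\| b_i \| \le 1$, a polytope $P$ centred at the origin whose $\Lambda$-translates tile $\R^d$ face to face, and numbers $\ell, R > 0$ with the following properties.
\begin{enumerate}
\item There is a piecewise affine homeomorphism $\Gamma_0$ from $\partial P \times [0, \ell]$ onto $\{ x \in P \mid \dist(x, \partial P) \le \ell \}$ such that $\Gamma_0(y, 0) = y$, $\dist(\Gamma_0(y, t), \partial P) = t$, and the paths $\Gamma_0(y, \cdot)$ have speed at most $\gamma$.
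\item For each $A \subseteq \Lambda$ there is a function $\phi_A \colon \R^d \to [0, 1]$, piecewise affine on every polytope, such that:
\begin{itemize}
\item[(a)] $\phi_A = 1$ on $A + P$, and $\phi_A(x) = 0$ if $\dist(x, A) > R$;
\item[(b)] for $a \in \Lambda \setminus A$ one has $\phi_A(a + \cdot) = \min\{ 1, q \}$ on $P$, where $q \ge 0$ is positively homogeneous;
\item[(c)] if $b \in \{ \pm b_1, \ldots, \pm b_d \}$ and $a + b \in A$ for all $a \in A$ with $\| a - x \| \le R$, then $\partial_b \phi_A \ge 0$ near $x$.
\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $P$ will be a simple polytope. Hence for small $t$ the polytope $\{ x \in P \mid \dist(x, \partial P) \ge t \}$ has the same combinatorial type as $P$, and its vertices have the form $z + t w_z$. By Lemma~\ref{lem:Collar}, the first property follows once we check that $\| w_z \| = \gamma$.

\textbf{Case I.} For the maximum norm take $\Lambda = \mathbb{Z}^d$ with the standard basis and $P = [-1/2, 1/2]^d$. Then $w_z = (\pm 1, \ldots, \pm 1)$. Put $\phi_A = [1 - 2 \dist(\cdot, A + P)]_+$. Property (a) is clear. For $x \in P$ and nonzero $a \in \{ -1, 0, 1 \}^d$ one has
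\[
  1 - 2 \dist(x, a + P) = 2 \min\{ a_i x_i \mid a_i \ne 0 \},
\]
and more distant tiles do not contribute, which gives (b). Property (c) holds because $z + t b \in (a + P) \cup (a + b + P)$ for $z \in a + P$ and $t \in [0, 1]$.

\textbf{Case II.} For the Euclidean norm put $n = d + 1$ and identify $\R^d$ with the hyperplane $\sum x_i = 0$ in $\R^n$. Let $b_1, \ldots, b_n$ be the projections of the coordinate vectors. The first $d$ of them form a basis of the lattice $\Lambda = A_d^*$. Its Voronoi cell is the permutohedron
\[
  P = \Big\{ x \Bigm| \sum_{i \in J} x_i \le \omega_{|J|}^2 / 2 \text{ for all } J \subset \{ 1, \ldots, n \} \Big\},
\]
whose vertices correspond to maximal chains of subsets $J$ \cite[Ch.~21]{ConwaySloane}. The functional $\sum_{i \in J} x_i$ has norm $\omega_{|J|}$ on the hyperplane. Therefore the coordinates of $w_z$ are the numbers $\omega_{k - 1} - \omega_k$ in some order, and $\| w_z \| = \gamma$.

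The hyperplanes $x_i - x_j \in \mathbb{Z}$ triangulate the space. The simplices are obtained from $\co\{ 0, b_1, b_1 + b_2, \ldots, b_1 + \ldots + b_d \}$ by permutations of coordinates and lattice translations, so each has an edge $[a, a + b_i]$ for every $i$. Let $u$ be the linear interpolation of the indicator function of $A$ on this triangulation, and put $\phi_A = \min\{ 1, n u \}$. The edges just mentioned give (c). On $P$ the barycentric coordinate of the origin equals $1 - (\max_i x_i - \min_i x_i) \ge 1/n$. In particular, $P$ lies in the star of the origin, and (a) and (b) follow.
\end{proof}

\section{Paths of least ascent and a lower estimate}
\label{sect:Ascent}

The \textit{ascent} $\asc u$ of a continuous function $u$ on an interval $[a, b]$ is its positive variation. The total variation of $u$ equals $u(a) - u(b) + 2 \asc u$. If $u$ has at most $m$ intervals of monotonicity, then by comparing increments over these intervals one gets
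\begin{equation} \label{eq:Stability}
  \asc u \le \asc \widetilde{u} + 2 m \sup |u - \widetilde{u}|
\end{equation}
for every continuous $\widetilde{u}$. On line segments a piecewise affine function has a uniformly bounded number of intervals of monotonicity.

All paths below are polygonal and directed, and $[x, y]$ is traversed from $x$ to $y$. Put $\asc_f \pi = \asc([f]_+ \circ \pi)$ and define
\[
  B_f(x) = \inf\{ \asc_f \pi \mid \pi \text{ is a path from } x \text{ to } S(f) \}, \qquad D_f = [f]_+ + 2 B_f.
\]
Thus $D_f(x)$ is the least total variation of $[f]_+$ on such a path. Denote also
\[
  \beta(f, V) = \sup_{x \in V \setminus S(f)} B_f(x)/f(x).
\]

\begin{lemma} \label{lem:Ascent}
The function $B_f$ has the following properties:
\begin{enumerate}
\item $B_{f \circ H} = B_f \circ H$ for $H \in \mathcal{H}$, and $B_f(x) \le \asc_f [x, y] + B_f(y)$; in particular, $B_f$ is Lipschitz continuous;
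\item the infimum defining $B_f(x)$ is attained, and for $x$ in a bounded set the optimal paths can be chosen in a bounded set;
\item from any $x$ there is a path of zero ascent to a point $z$ such that either $z \in S(f)$, or $f$ is constant on the connected component of $\{ f \le f(z) \}$ containing $z$; in the latter case $z$ is a local minimiser of $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement follows from the definition. For the others, cover $\R^d$ by finitely many polyhedral cells on which $[f]_+$ is affine.

Replacing an arc whose ends lie in one cell by a segment does not increase the ascent. So it suffices to consider paths whose links lie in pairwise different cells. For a fixed sequence of cells the minimisation is a linear programme, bounded below, in which $x$ enters only the right-hand side. When feasible, it has a solution given by one of finitely many affine functions of $x$. This proves the second statement.

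If a point can be reached from $x$ with zero ascent, then so can a minimiser of $[f]_+$ on its cell. Hence there is a reachable point $z$ with the least value of $[f]_+$. Suppose that $f(z) > 0$. The component of $\{ f \le f(z) \}$ containing $z$ is polygonally connected. If $f$ were nonconstant on it, an initial part of a path in it would lead to a lower reachable point. Finally, this component is relatively open in $\{ f \le f(z) \}$, so $z$ is a local minimiser.
\end{proof}

\begin{proposition} \label{prp:Lower}
One has $D_f \le L(f) \dist(\cdot, S(f))$ and $\kappa^*(f, V) \ge 1 + 2 \beta(f, V)$.
\end{proposition}

\begin{proof}
For the first inequality take the segment to a nearest point of $S(f)$. It follows that $\kappa(f, V) \ge D_f(x)/f(x)$ for $x \in V \setminus S(f)$, that is, $\kappa(f, V) \ge 1 + 2 \beta(f, V)$. By Lemma~\ref{lem:Ascent} the right-hand side is invariant under $\mathcal{H}$.
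\end{proof}

\begin{proposition} \label{prp:Minimisers}
The number $\beta(f, \R^d)$ is the supremum of $B_f(z)/f(z)$ over the local minimisers $z$ with $f(z) > 0$, and is zero if there are none. For each such $z$ the value $f(z)$ is one of the numbers $f_i^*$. Moreover, $B_f \equiv 0$ if and only if for every $c > 0$ each connected component of $\{ f \le c \}$ meets $S(f)$.
\end{proposition}

\begin{proof}
For $x$ and $z$ as in Lemma~\ref{lem:Ascent} one has $B_f(x) \le B_f(z)$ and $[f]_+(x) \ge [f]_+(z)$, which gives the first statement. If $z$ is a local minimiser and $f(z) = f_i(z)$, then $z$ is a local, hence global, minimiser of $f_i \ge f$. If $B_f \equiv 0$, then an optimal path starting in $\{ f \le c \}$ stays in this set. Conversely, the condition on components forces $z \in S(f)$ in Lemma~\ref{lem:Ascent}.
\end{proof}

\section{Optimal changes of variables for piecewise affine functions}

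We now show that the lower estimate of Proposition~\ref{prp:Lower} is exact up to the factor $\gamma$. In fact, a single change of variables achieves this at all points of $V$ simultaneously.

\subsection{Error bounds on bounded sets}
\label{subsect:Bounded}

\begin{theorem} \label{thrm:Main}
Let zero be a regular value of $f$ and $V$ be bounded. Then for any $\varepsilon > 0$ there is $H \in \mathcal{H}$, equal to the identity outside a bounded set, such that the function $g = f \circ H$ satisfies
\begin{equation} \label{eq:Main}
  D_g(x) \le L(g) \dist(x, S(g)) \le (\gamma + \varepsilon) D_g(x) \quad \forall x \in H^{-1}(V).
\end{equation}
Consequently,
\[
  1 + 2 \beta(f, V) \le \kappa^*(f, V) \le \gamma \big( 1 + 2 \beta(f, V) \big),
\]
and for the maximum norm formula \eqref{eq:Formula} is valid.
\end{theorem}

The proof rests on three lemmas. The first one aligns the zero level with a fine tiling. The second one pulls the solution set from a tile into its neighbour, which lets us bring it into every tile near $V$ by following optimal paths. The third one inflates the solution set inside a tile until only a thin layer along the boundary is left.

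Choose an interval $[-\delta_0, \delta_0]$ consisting of regular values. Since $f$ has finitely many gradients, there is $\lambda > 0$ such that near each point of $\{ |f| \le \delta_0 \}$
\begin{equation} \label{eq:Regular}
  \partial_v f \ge 2 \quad \text{for some } v = \sum v_i b_i \text{ with } \sum |v_i| \le \lambda.
\end{equation}
Fix $\delta > 0$ with $5 \delta \le \delta_0$ and $12 \lambda \delta \le 1$, and put $\eta = \delta/2$. The value at a local minimiser is not regular, so by Lemma~\ref{lem:Ascent}
\begin{equation} \label{eq:NoAscent}
  B_f = 0 \quad \text{on } \{ f \le 5 \delta \}.
\end{equation}
An \textit{$h$-tiling} is any translate of the tiling from Lemma~\ref{lem:Tiling} scaled by $h > 0$.

\begin{definition}
A piecewise affine function $g \colon \R^d \to \R$ is \textit{radial} on a tile $Q$ with \textit{pole} $o \in \interior Q$, if $g(o) < 0$ and for some $\alpha > 0$
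\begin{equation} \label{eq:Radial}
  \langle \nabla g(x), x - o \rangle \ge \alpha \quad \text{for almost all } x \in Q \text{ with } -\alpha < g(x) < \eta + \alpha.
\end{equation}
In this case we put $\Delta_g(Q, x) = \asc_g [x, o] - B_g(x)$ for $x \in Q$, and call $e_g(Q) = \sup_{x \in Q} \Delta_g(Q, x)$ the \textit{excess} of $g$ on $Q$.
\end{definition}

Inequality \eqref{eq:Radial} extends by continuity to the boundaries of the affine pieces. Hence, once $g \le \eta$ on a segment $[x, o]$, the function $[g]_+$ decreases to zero and stays there. In particular,
\begin{equation} \label{eq:LowLevels}
  \asc_g [x, o] = 0 \quad \text{if } x \in Q \text{ and } g(x) \le \eta.
\end{equation}

\begin{lemma} \label{lem:Preparation}
For any bounded set $W$ there is $H_1 \in \mathcal{H}$ such that the function $\overline{f} = f \circ H_1$ has the following property. For every $h$-tiling with sufficiently small $h$ there is $H_2 \in \mathcal{H}$ such that $g = \overline{f} \circ H_2$ satisfies $B_g = B_{\overline{f}}$, and for each tile $Q$ that meets $W$:
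\begin{enumerate}
\item if $\overline{f} > 0$ at the centre of $Q$, then $g = \max\{ \overline{f}, \delta + \overline{f}/2 \} > \eta$ on $Q$;
\item otherwise $g$ is radial on $Q$ with excess $O(h)$.
\end{enumerate}
Both $H_1$ and $H_2$ move points by at most $1$ and equal the identity outside a bounded subset of $\{ |f| \le 5 \delta \}$.
\end{lemma}

\begin{proof}
Take a piecewise affine function $\chi \ge 0$ with compact support $X$ and Lipschitz constant at most $1/(2 \lambda)$, equal to $2 \delta$ within distance $1$ of $W$.

\textbf{Part 1.} We first arrange that near the zero level the function grows along lattice directions. Let $Y = \{ x \in X \mid |f(x)| \le 4 \delta \}$. Take a piecewise affine $\psi \ge 0$ with Lipschitz constant at most $1/\lambda$, positive on $Y$, and with compact support in $\{ |f| \le 5 \delta \}$. Let $\widetilde{f}$ be a mollification of $f$. If its radius is small, then near each point of the support of $\psi$ condition \eqref{eq:Regular} holds for $f$ and $\widetilde{f}$ with the same $v$. By interpolation on a fine grid choose a piecewise affine $\widehat{f}$ that approximates $\widetilde{f}$, together with its gradient, near this support. Put
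\[
  \overline{f} = f + \cut(\widehat{f} - f, \psi).
\]
For sufficiently accurate approximations $|\overline{f} - f| \le \delta$, and $\overline{f} = \widehat{f}$ near $Y$. Almost everywhere the gradient of $\overline{f}$ is that of $\widehat{f}$ or of $f \pm \psi$, so $\partial_v \overline{f} \ge 1$ for the above $v$. Lemma~\ref{lem:Deformation} gives $H_1$.

For $x \in Y$ condition \eqref{eq:Regular} implies that $\langle \nabla \widetilde{f}(x), \lambda b \rangle \ge 2$ for some $b \in \{ \pm b_i \}$. Hence, by compactness, there is $r > 0$ such that for every $x \in Y$
\begin{equation} \label{eq:LatticeGrowth}
  \partial_{\lambda b} \overline{f} \ge 1 \text{ on the ball of radius } r \text{ about } x, \text{ for some } b \in \{ \pm b_i \}.
\end{equation}

\textbf{Part 2.} Let $A$ be the set of centres of tiles at which $\overline{f} > 0$, and let $\phi$ be the correspondingly rescaled and translated function $\phi_A$. Define
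\[
  w = \delta(2 \phi - 1) - \cut(\overline{f}/2, \delta), \qquad g = \overline{f} + \cut(w, \chi).
\]
Then $|w| \le 2 \delta$ and
\begin{equation} \label{eq:Digitised}
  \overline{f} + w = \theta \circ \overline{f} + \delta(2 \phi - 1), \qquad \theta(t) = t - \cut(t/2, \delta),
\end{equation}
where $\theta$ has slope at least $1/2$. By property (a) there is $C$ such that $\phi = 1$ where $\overline{f} > C h$, and $\phi = 0$ where $\overline{f} < -C h$. So for small $h$ one has $g = \overline{f}$ outside the compact set $\{ x \in X \mid |\overline{f}(x)| \le 2 \delta \} \subseteq Y$.

Near a point of this set, \eqref{eq:LatticeGrowth} and property (c) give $\partial_b \phi \ge 0$. Hence the functions $\overline{f} + w$ and $\overline{f} \pm \chi$, and with them $g$, have derivative at least $1$ in the direction $2 \lambda b$. Lemma~\ref{lem:Deformation} gives $H_2$, with displacement at most $12 \lambda \delta \le 1$. This map fixes $\{ \overline{f} \ge 2 \delta \}$ pointwise. It therefore preserves the complement of this set, on which $B_{\overline{f}} = 0$ by \eqref{eq:NoAscent}. Thus $B_g = B_{\overline{f}} \circ H_2 = B_{\overline{f}}$.

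On a tile $Q$ meeting $W$ the function $g$ is given by \eqref{eq:Digitised}. If the centre $o$ of $Q$ belongs to $A$, then $\phi = 1$ and $\overline{f} \ge -O(h)$ on $Q$, which proves the first statement.

Let $o \notin A$. Then $g(o) \le -\delta$ and $\overline{f} \le O(h)$ on $Q$. Suppose that $x \in Q$ and $-\delta/4 < g(x) < 3 \delta/4$. Then $\phi(x) > 0$, hence $\overline{f}(x) = O(h)$, and hence $1/4 \le \phi(x) < 1$. By property (b) and Euler's identity, for almost all such $x$
\[
  \langle \nabla g(x), x - o \rangle = 2 \delta \phi(x) + O(h) \ge \delta/4.
\]
So $g$ is radial with pole $o$. Finally, $\phi$ does not increase along $[x, o]$ for any $x \in Q$, so $\asc_g [x, o] = O(h)$.
\end{proof}

\begin{lemma} \label{lem:Finger}
Let tiles $Q'$ and $Q$ share a facet $F$, and let $p$ lie in its relative interior. Suppose that $g$ is radial on $Q'$ and $g > \eta$ on $Q$. Put
\[
  E(x) = \asc_g [x, p] + B_g(p) - B_g(x), \qquad x \in Q.
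\]
Then for any $\xi > 0$ there is $\Psi \in \mathcal{H}$, equal to the identity outside $\interior(Q \cup Q')$, such that $\widetilde{g} = g \circ \Psi$ is radial on both tiles and
\begin{align}
  e_{\widetilde{g}}(Q') &\le e_g(Q') + \xi, \label{eq:Parent} \\
  e_{\widetilde{g}}(Q) &\le \max\big\{ e_g(Q'), \: \Delta_g(Q', p) + \sup\nolimits_Q E \big\} + \xi, \label{eq:Child} \\
  \Delta_{\widetilde{g}}(Q, x) &\le \Delta_g(Q', p) + E(x) + \xi \quad \forall x \in \partial Q \setminus F. \label{eq:Exit}
\end{align}
\end{lemma}

\begin{proof}
Let $o'$ be the pole in $Q'$. Choose affine coordinates $(y, t) \in \R^{d - 1} \times \R$ in which $p = (0, 0)$, $o' = (0, 1)$, and $F \subset \{ t = 0 \}$. Then $t \ge 0$ on $Q'$ and $t \le 0$ on $Q$. Put $G(t) = g(0, t)$. Since $g$ is radial on $Q'$ and $G(0) > \eta$, the set $\{ t \in [0, 1] \mid 0 \le G(t) \le \eta \}$ is a segment $[t_0, t_1] \subset (0, 1)$, and $G < 0$ on $(t_1, 1]$. Fix $t_1 < t_2 < a < 1$ and put $\mu = (1 - a)/2$. For small $r > 0$ define
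\begin{gather*}
  u(y, t) = a - \| y \|_\infty / r + \min\{ t/r, \mu t \}, \\
  T(y, t) = \max\{ t, u(y, t) \}, \qquad \Psi(y, t) = (y, T(y, t)).
\end{gather*}
The function $T$ is strictly increasing in $t$, and $\Psi$ is the identity outside $Z = \{ u \ge t \}$. The set $Z$ is the bipyramid with base $\{ \| y \|_\infty \le a r, \: t = 0 \}$ and apexes $(0, 2a/(1 + a))$ and $(0, -a r/(1 - r))$. Thus $\Psi \in \mathcal{H}$, $\Psi(Z) = Z$, and $Z \subset \interior(Q \cup Q')$ for small $r$.

We keep the pole $o' \notin Z$ in $Q'$. In $Q$ we take the pole $o = (0, -r(a - t_2)) \in Z$, for which $T(o) = t_2$ and $\widetilde{g}(o) = G(t_2) < 0$.

\textbf{Part 1.} Let us verify \eqref{eq:Radial}. Outside $Z$ it is inherited from $g$ on $Q'$, and on $Q$ it is vacuous for small $\alpha$. By the radiality of $g$, the derivative $\partial g / \partial t$ is bounded above by a negative constant in a neighbourhood $O$ of $\{ 0 \} \times [t_0, t_1]$. We may assume that $t < (t_1 + t_2)/2$ on $O$. If $\alpha$ and $r$ are small, then $\Psi(x) \in O$ for every $x = (y, t) \in Z$ with $-\alpha < \widetilde{g}(x) < \eta + \alpha$.

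At such a point, differentiate $\Psi$ in the direction $o' - x$ if $x \in Q'$, and in the direction $o - x$ if $x \in Q$. The derivative of the $y$-component is $O(r)$. In the first case the derivative of $T$ is at least $\mu(1 - t) \ge \mu(1 - a)/(1 + a)$. In the second case, by the concavity of $u$, it is at least $t_2 - T(x) \ge (t_2 - t_1)/2$. By the chain rule the derivative of $\widetilde{g}$ is bounded above by a negative constant for small $r$, as required.

\textbf{Part 2.} We estimate ascents by means of \eqref{eq:Stability}. The number of intervals of monotonicity of $\widetilde{g}$ on a segment is bounded independently of $r$.

Let $x \in Q'$. If $[x, o']$ misses $Z$, then $\Delta_{\widetilde{g}}(Q', x) = \Delta_g(Q', x)$. Otherwise $y = O(r)$ on the whole segment, so $\widetilde{g} = G \circ T + O(r)$ on it. Along the segment $t$ increases and $\| y \|_\infty$ does not, so $T$ increases from $T(x)$ to $1$. For $z = (0, T(x)) \in Q'$ we obtain
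\[
  \asc_{\widetilde{g}} [x, o'] \le \asc_g [z, o'] + O(r), \qquad B_{\widetilde{g}}(x) = B_g(\Psi(x)) = B_g(z) + O(r).
\]
This proves \eqref{eq:Parent}.

Let $x \in Q \cap Z$. On $[x, o] \subset Z$ the function $T = u$ is concave and ends at the value $t_2$. So it increases as long as it is below $t_2$, and afterwards stays in $[t_2, a]$, where $G < 0$. Also $T(x) \ge -O(r)$. As above, for $z = (0, [T(x)]_+) \in Q'$ we get
\begin{equation} \label{eq:InsideFinger}
  \asc_{\widetilde{g}} [x, o] \le \asc_g [z, o'] + O(r), \qquad \Delta_{\widetilde{g}}(Q, x) \le e_g(Q') + O(r).
\end{equation}

Finally, let $x \in Q \setminus Z$, and let $x'$ be the first point of $[x, o]$ in $Z$. Then $\Psi(x') = x' = p + O(r)$, and $\widetilde{g} = g$ on $[x, x']$. Applying \eqref{eq:Stability} to $[x, x']$ and \eqref{eq:InsideFinger} to $[x', o]$, we find that
\[
  \asc_{\widetilde{g}} [x, o] \le \asc_g [x, p] + \asc_g [p, o'] + O(r).
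\]
Since $B_{\widetilde{g}}(x) = B_g(x)$, this means that $\Delta_{\widetilde{g}}(Q, x) \le \Delta_g(Q', p) + E(x) + O(r)$. Inequalities \eqref{eq:Child} and \eqref{eq:Exit} follow.
\end{proof}

\begin{lemma} \label{lem:Inflation}
Let $g$ be radial on a tile $Q$ with pole $o$, and let $\varepsilon > 0$. Then there is $C$ such that for every sufficiently large $N$ there is $\Theta \in \mathcal{H}$, equal to the identity outside $\interior Q$, with the following properties. The function $[g \circ \Theta]_+$ is $(N + C)$-Lipschitz on $Q$, and for all $x \in Q$
\[
  N \dist\big( \Theta^{-1}(x), S(g \circ \Theta) \cap Q \big) \le \gamma \big( (1 + \varepsilon) [g]_+(x) + 2 \asc_g [x, o] \big).
\]
\end{lemma}

\begin{proof}
Choose $0 < t_* < t^* < 1$ such that $g < 0$ on $o + (1 - t_*)(Q - o)$. Triangulate $\partial Q$ with small mesh $\mu$. Apply Lemma~\ref{lem:Collar} on the interval $[0, t^*]$, with $w_z = o - z$ and the inner polytope $o + (1 - t^*)(Q - o)$. The resulting collar satisfies
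\[
  \Gamma(y, t) = y + t(o - y) + O(\mu), \qquad
  \frac{\partial \Gamma}{\partial t}(y, t) = \frac{o - \Gamma(y, t)}{1 - t} + O(\mu).
\]
Put $u = [g]_+ \circ \Gamma$, and let $t(y)$ be the first zero of $u(y, \cdot)$. For small $\mu$ one has $t(y) \le t_*$. By \eqref{eq:Radial}, the function $g \circ \Gamma$ then decreases in $t$ at a rate of at least $\alpha/2$ while its value lies in $(-\alpha, \eta + \alpha)$. Consequently, $u(y, t) = 0$ for $t \ge t(y)$, and for $t \le t(y)$
\[
  t(y) - t \le C_1 u(y, t), \qquad C_1 = \max\{ 2/\alpha, 1/\eta \}.
\]
Let $x = \Gamma(y, t)$. The ascent of $u(y, \cdot)$ on $[t, t^*]$ is zero if $u(y, t) \le \eta$. In any case it is at most $\asc_g [x, o] + O(\mu)$ by \eqref{eq:Stability}. We can therefore fix $\mu$ so that it never exceeds $\asc_g [x, o] + \varepsilon u(y, t)/4$.

Let $s(y, t)$ be the total variation of $u(y, \cdot)$ on $[0, t]$ plus $\varepsilon t / (2 C_1)$. For $t \le t(y)$ the above estimates give
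\begin{equation} \label{eq:FibreLength}
  s(y, t(y)) - s(y, t) \le (1 + \varepsilon) [g]_+(x) + 2 \asc_g [x, o].
\end{equation}
The variation is a maximum over partitions with a bounded number of points. Hence $s$ is continuous and has a semilinear graph. It is also strictly increasing in $t$. Define $U$ by $U(y, s(y, t)) = u(y, t)$, and extend it by zero to larger values of the second argument. This function is Lipschitz continuous, is $1$-Lipschitz in the second argument, and does not depend on $N$.

Let $\Gamma_0 \colon \partial Q \times [0, \ell] \to Q$ be the collar from Lemma~\ref{lem:Tiling}, rescaled together with $\ell$ to fit $Q$. For $N > \max s / \ell$ put
\[
  \sigma(y, t) = \max\Big\{ \frac{s(y, t)}{N}, \: \ell \, \frac{t - t_*}{t^* - t_*} \Big\}, \qquad
  \Theta\big( \Gamma_0(y, \sigma(y, t)) \big) = \Gamma(y, t).
\]
This defines a piecewise affine homeomorphism between the two collars that is the identity on $\partial Q$. Extend it to the inner polytopes by coning, and by the identity outside $Q$.

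The function $[g \circ \Theta]_+$ vanishes on the inner polytope and equals $U(y, N \sigma)$ at the point $\Gamma_0(y, \sigma)$. The coordinate $\sigma$ of this point is its distance to $\partial Q$, and so is $1$-Lipschitz. The coordinate $y$ is Lipschitz with a constant independent of $N$. This gives the Lipschitz constant $N + C$. If $g(x) > 0$ and $x = \Gamma(y, t)$, then the path $\Gamma_0(y, \cdot)$ joins $\Theta^{-1}(x)$ to $S(g \circ \Theta)$ by an arc of length at most $\gamma (s(y, t(y)) - s(y, t))/N$. It remains to apply \eqref{eq:FibreLength}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:Main}]
By Proposition~\ref{prp:Lower}, only the right inequality in \eqref{eq:Main} needs proof.

\textbf{Part 1: paths and tiling.} Let $W_0$ be an open cube containing all points within distance $2$ of $V$. For each point within distance $1$ of $W_0$ choose an optimal path for $f$, so that all these paths lie in a bounded set. Stop each path at its first point in $S(f)$. If $f = 0$ there, append a segment of length at most $1$ along which $f$ strictly decreases. By \eqref{eq:NoAscent} and optimality, $f$ can increase along these paths only where $f \ge 5 \delta$. Let $W$ consist of all points within distance $1$ of the paths, and take $H_1$ and $\overline{f}$ from Lemma~\ref{lem:Preparation}.

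Fix a small $\nu > 0$ and a finite $\nu$-net of $W_0$. For each point $x$ of the net take the preimage under $H_1$ of the path chosen for $H_1(x)$. We obtain finitely many paths in $W$, with $m$ links in total. They are optimal for $\overline{f}$ and end in $\{ \overline{f} < 0 \}$.

Take a small $h \le \nu$ and an $h$-tiling in general position, so that the vertices of the paths are interior points of tiles and the links miss all faces of dimension at most $d - 2$. Let $\mathcal{Q}$ be the family of tiles that meet $W_0$ or one of the paths, and let $\Pi$ be their union. Take $H_2$ and $g$ from Lemma~\ref{lem:Preparation}. We call a tile radial if the current function $g$ is radial on it. Initially the radial tiles of $\mathcal{Q}$ have excess $O(h)$, and they include the tiles containing the ends of the paths.

\textbf{Part 2: making all tiles of $\mathcal{Q}$ radial.} We apply Lemma~\ref{lem:Finger} repeatedly, each time replacing $g$ by $g \circ \Psi$. There are at most $|\mathcal{Q}|$ applications, so the sum of all the errors $\xi$ can be made less than $h$. We omit these errors until the final estimate. An application changes neither $g$ nor $B_g$ on the other tiles. Hence on a tile $Q$ that is not yet radial we still have
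\begin{equation} \label{eq:Untouched}
  g = \max\{ \overline{f}, \delta + \overline{f}/2 \} > \eta, \qquad B_g = B_{\overline{f}}.
\end{equation}
In particular, $E(x) \le \asc_g [x, p] + \asc_g [p, x] \le K h$ on $Q$, where $K$ depends only on $\overline{f}$ and $P$.

First, follow each path backwards, link by link. Whenever it passes from a radial tile $Q'$ into a nonradial tile $Q$, apply Lemma~\ref{lem:Finger} at the crossing point $p$. Suppose that the link, followed backwards, leaves $Q$ at a point $x$. Along $[x, p]$ the function $\overline{f}$ increases only where $\overline{f} \ge 5 \delta$. So by \eqref{eq:Untouched} and the optimality of the path
\[
  \asc_g [x, p] = \asc_{\overline{f}} [x, p] = B_{\overline{f}}(x) - B_{\overline{f}}(p),
\]
that is, $E(x) = 0$.

Let $e$ be the largest excess of a radial tile of $\mathcal{Q}$ before a given link is treated. The link crosses each tile at most once. By induction $\Delta_g(Q', p) \le e$ at every crossing point used on this link. Indeed, this follows from \eqref{eq:Parent} if $Q'$ was radial beforehand, and from \eqref{eq:Exit} with $E = 0$ if it has just been made radial. By \eqref{eq:Child}, the whole link therefore raises the largest excess by at most $K h$, however many tiles it crosses. All the paths together raise it by at most $m K h$.

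Now all points of the net lie in radial tiles. Any tile meeting $W_0$ is joined to one of these by a segment in $W_0$ in general position, of length at most $2 \nu$. Such a segment crosses at most $K' \nu / h$ tiles, where $K'$ depends only on $P$. We proceed in rounds, using only tiles that meet $W_0$. In each round we apply Lemma~\ref{lem:Finger} once to every nonradial tile that shares a facet with a tile that was radial before this round. A round raises the largest excess by at most $K h$, and at most $K' \nu / h$ rounds are needed.

In the end all tiles of $\mathcal{Q}$ are radial, with excess at most $O(h) + m K h + K K' \nu$. Choosing first $\nu$ and then $h$, we make this number less than $\varepsilon \eta$. Together with \eqref{eq:LowLevels} this gives
\begin{equation} \label{eq:GoodRays}
  \asc_g [x, o] \le B_g(x) + \varepsilon [g]_+(x)
\end{equation}
for every $Q \in \mathcal{Q}$ with pole $o$ and every $x \in Q$.

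\textbf{Part 3: inflation.} Apply Lemma~\ref{lem:Inflation} to all tiles of $\mathcal{Q}$ with the same large $N$. Let $H$ be the composition of $H_1$, $H_2$, all the maps $\Psi$ and all the maps $\Theta$. Outside $\Pi$ the function $f \circ H$ does not depend on $N$. Using \eqref{eq:GoodRays}, we obtain a constant $C$, independent of $N$, such that
\begin{equation} \label{eq:Final}
\begin{gathered}
  L(f \circ H) \le N + C, \\
  N \dist(x, S(f \circ H)) \le \gamma (1 + 3 \varepsilon) D_{f \circ H}(x) \quad \forall x \in \Pi.
\end{gathered}
\end{equation}
One has $(H_1 \circ H_2)^{-1}(V) \subseteq W_0 \subseteq \Pi$, and the maps $\Psi$ and $\Theta$ preserve $\Pi$. Hence $H^{-1}(V) \subseteq \Pi$. Since $\varepsilon$ can be taken arbitrarily small and then $N$ arbitrarily large, \eqref{eq:Main} follows.
\end{proof}

\begin{corollary} \label{cor:Distance}
Let zero be a regular value of $f$, and let $\R^d$ carry the maximum norm. The following statements are equivalent:
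\begin{enumerate}
\item for every $c > 0$ each connected component of $\{ f \le c \}$ meets $S(f)$;
\item for every bounded $V$ and $\varepsilon > 0$ there is $H \in \mathcal{H}$ such that $g = f \circ H$ satisfies $L(g) \le 1$ and
\[
  (1 - \varepsilon) \dist(x, S(g)) \le [g]_+(x) \le \dist(x, S(g)) \quad \forall x \in H^{-1}(V).
\]
\end{enumerate}
They hold, in particular, if $f$ has no local minimiser with a positive value, and hence if $f_i^* \le 0$ for all $i \in I$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prp:Minimisers} the first statement means that $B_f \equiv 0$. In this case apply Theorem~\ref{thrm:Main} and normalise $L(g)$ by a homothety. The converse follows from Proposition~\ref{prp:Lower}.
\end{proof}

\subsection{Global error bounds}
\label{subsect:Global}

Formula \eqref{eq:Formula} does not extend to unbounded sets without further assumptions.

\begin{example}
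Let $f(x) = \min\{ x_1, \: 1, \: \rho + |x_1 - M| \}$ with $0 < \rho < 1$ and $M \ge 2$, and use the maximum norm. The ratio $B_f/f$ is largest on the hyperplane $x_1 = M$, where $f = \rho$ and $B_f = 1 - \rho$. If a bounded set $V$ meets this hyperplane, then $\kappa(f, V) \ge M/\rho$, while $\kappa^*(f, V) = 2/\rho - 1$ regardless of $M$. On the other hand, $f$ has no global error bound, and all maps in $\mathcal{H}$ are bi-Lipschitz. Hence $\kappa^*(f, \R^d) = +\infty$, although $\beta(f, \R^d)$ is finite.
\end{example}

\begin{theorem} \label{thrm:Global}
Let $f$ be coercive, let zero be its regular value, and let $\R^d$ carry the maximum norm. Then for any $\varepsilon > 0$ there is $H \in \mathcal{H}$ for which \eqref{eq:Main} holds on the whole of $\R^d$ with $\gamma = 1$. Consequently,
\[
  \kappa^*(f, \R^d) = 1 + 2 \sup_z \frac{B_f(z)}{f(z)},
\]
where $z$ runs over the local minimisers with $f(z) > 0$, and the supremum is zero if there are none.
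\end{theorem}

\begin{proof}
Choose $c > 5 \delta$ larger than the constant terms of all affine pieces of $f$. Then $f(0) < c$, and $\langle \nabla f(x), x \rangle > 0$ on every piece wherever $f(x) \ge c$. So each ray from the origin meets the level set $\{ f = c \}$ exactly once, and $f$ increases beyond that point. This level set is therefore polygonally connected, and $B_f$ is constant on $\{ f \ge c \}$.

It follows that an optimal path from a point with $f(x) > c$ can be chosen to begin with the radial segment down to the level $c$. Hence every sufficiently large open cube $W_0$ centred at the origin contains $\{ f \le c \}$, as well as optimal paths from all its points. Run the proof of Theorem~\ref{thrm:Main} with this cube and these paths. Then $\Pi$ is a box lying within distance $1$ of $W_0$, the map $H$ is the identity outside $\interior \Pi$, and \eqref{eq:Final} holds.

We claim that for large $W_0$ one has $f + N \dist(\cdot, \Pi) = f \circ H_0$ for some $H_0 \in \mathcal{H}$ equal to the identity on $\Pi$. Let $v \ne 0$. If $v$ is a recession direction of a cell on which $f$ is affine, then $\partial_v f > 0$ on this cell by coercivity. The other cells meet a sufficiently narrow polyhedral cone around $v$ in bounded sets. Outside $\Pi$ the gradient of $\dist(\cdot, \Pi)$ has the form $\operatorname{sign}(x_i) e_i$ with $|x_i| \ge \| x \| - 1 \ge \| x \|/2$. So on a narrow cone around $v$ this function does not decrease in the direction $v$.

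Cover $\R^d \setminus \{ 0 \}$ by the interiors of finitely many such cones, and cut off a bounded part of each by a half-space. We get polyhedral sets $C_k$ and vectors $v_k$, independent of $W_0$, such that $\partial_{v_k} f \ge 1$ and $\partial_{v_k} \dist(\cdot, \Pi) \ge 0$ on $C_k$. For large $\| x \|$ the sum of the functions $\dist(x, \R^d \setminus C_k)$ is at least a positive multiple of $\| x \|$. So for large $W_0$ suitable multiples of these functions can serve as the $\psi_k$ in Lemma~\ref{lem:Deformation}, which proves the claim.

The function $g = f \circ H_0 \circ H$ equals $f \circ H$ on $\Pi$ and $f + N \dist(\cdot, \Pi)$ outside $\Pi$. It satisfies \eqref{eq:Final}, possibly with a larger $C$. Let $x \notin \Pi$, let $x' \in \partial \Pi$ be a nearest point of $\Pi$, and put $\rho = \| x - x' \|$. Since $B_f$ is constant on $\{ f \ge c \}$, one has $D_g(x) \ge D_g(x') + (N - L(f)) \rho$. Therefore, for large $N$,
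\[
  N \dist(x, S(g)) \le N \rho + (1 + 3 \varepsilon) D_g(x') \le (1 + 3 \varepsilon) D_g(x).
\]
Thus \eqref{eq:Final} holds for $g$ on the whole space. The formula for $\kappa^*$ now follows from Propositions~\ref{prp:Lower} and \ref{prp:Minimisers}.
\end{proof}

\subsection{Sharpness in the Euclidean plane}
\label{subsect:Euclid}

For the Euclidean norm a branching ridge is an additional obstruction. In the plane it accounts for the whole factor $\gamma = 2/\sqrt{3}$.

\begin{proposition}
In the Euclidean plane there are a piecewise affine function $f$ with regular value zero and a bounded set $V$ such that $B_f \equiv 0$ and $\kappa^*(f, V) = 2/\sqrt{3}$.
\end{proposition}

\begin{proof}
Let $K$ be the union of the boundaries of the squares $[-4, 0] \times [0, 4]$ and $[0, 4] \times [0, 4]$. Let $f(x)$ be $1$ minus the $\ell_\infty$-distance from $x$ to $K$, and put $V = \{ f \ge 0 \}$. Zero is a regular value, and no local minimiser has a positive value. Hence $B_f \equiv 0$, and $\kappa^*(f, V) \le 2/\sqrt{3}$ by Theorem~\ref{thrm:Main}.

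Suppose that $\kappa := \kappa(g, H^{-1}(V)) < 2/\sqrt{3}$ for some $g = f \circ H$. After a homothety $L(g) = 1$. Since $g \le 1$, every point of the plane is within distance $\kappa$ of $S(g)$. Since $g = 1$ on $K' = H^{-1}(K)$, this set is at distance at least $1$ from $S(g)$.

Choose a locally finite set $X \subset S(g)$ such that every point of the plane is within distance $R < 2/\sqrt{3}$ of $X$. We may assume that $X$ contains points $p_1$ and $p_2$ from the two bounded components of $\R^2 \setminus K'$. Each triangle of a Delaunay triangulation of $X$ has circumradius at most $R$, and hence has a side of length at most $\sqrt{3} R < 2$. The set $K'$ misses all vertices and all edges shorter than $2$.

Remove these vertices and edges from the plane, and let $O$ be the component of the remainder that contains $K'$. It consists of open triangles, each glued to at most two others along open edges. So $O$ is homotopy equivalent to a connected graph with degrees at most $2$, and its first homology group is cyclic. But the winding numbers about $p_1$ and $p_2$ map the first homology group of $K'$ onto $\mathbb{Z}^2$, and this map factors through that of $O$. This is a contradiction.
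\end{proof}

\section{Systems of piecewise affine inequalities and equations}
\label{sect:Systems}

Let $G_1, \ldots, G_n \colon \R^d \to \R$ be piecewise affine, and let $\R^d$ carry the maximum norm. Put
\[
  \Omega = \{ x \mid G_i(x) \le 0, \: i = 1, \ldots, n \}, \qquad \varphi = \sum_{i = 1}^n [G_i]_+.
\]
The system satisfies the nonsmooth Mangasarian-Fromovitz condition, if for each $x \in \Omega$ there is $v$ such that $\partial_v G_i \ge 1$ near $x$ for all $i$ with $G_i(x) = 0$. Under this condition our results give the best Hoffman-type constant obtainable by a change of variables.

\begin{theorem}
Let $\Omega \ne \emptyset$ and the Mangasarian-Fromovitz condition hold. Suppose that either $V \not\subseteq \Omega$ is bounded, or $V = \R^d$ and $\varphi$ is coercive. Consider all $\tau \ge 0$ for which there is $H \in \mathcal{H}$ such that $\varphi \circ H$ is $1$-Lipschitz and
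\[
  \tau \dist(x, H^{-1}(\Omega)) \le \varphi(H(x)) \quad \forall x \in H^{-1}(V).
\]
The supremum of these $\tau$ equals $1/(1 + 2 \beta(\varphi, V))$. In particular, it equals $1$ if $\varphi$ has no infeasible local minimisers.
\end{theorem}

\begin{proof}
Put $f = \varphi + \min\{ 0, \max_i G_i \}$. Then $[f]_+ = \varphi$ and $S(f) = \Omega$. Near a zero of $f$, its gradient is almost everywhere the sum of the gradients of a nonempty family of constraints active at this zero. Hence zero is a regular value. It remains to apply Theorem~\ref{thrm:Main} or \ref{thrm:Global} and to normalise the Lipschitz constant by a homothety.
\end{proof}

The residual of a system containing equations is nonnegative, so zero is not its regular value. The last example shows that in this case $\kappa^*$ admits no upper estimate in terms of $\beta$.

\begin{example}
Consider the equation $F(x) = 0$, where
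\[
  F(x) = \max\big\{ \| x \|, \: M (1 - \| x - 2 e_1 \|) \big\}, \qquad M > 3,
\]
and let $V = \{ x \mid \| x - 2 e_1 \| \le 1 \}$. The only solution is the origin. For $c > 0$ the set $\{ F \le c \}$ is the cube $[-c, c]^d$ from which a possibly empty open cube of radius less than $1$ about $2 e_1$ is removed. Since $d \ge 2$, this set is connected, and so $B_F \equiv 0$.

Let $g = F \circ H$, $x_0 = H^{-1}(0)$, and $\tau = \tau(g, H^{-1}(V))$. Since $F \le 3$ on $\partial V$, the boundary of the compact set $H^{-1}(V)$ lies in the ball of radius $3/\tau$ about $x_0$. Hence the whole set lies in this ball. As $F(2 e_1) = M$, it follows that $M \le 3 L(g)/\tau$. Thus $\kappa^*(F, V) \ge M/3$.

By contrast, every sufficiently small $c > 0$ is a regular value of $F$, and Corollary~\ref{cor:Distance} gives $\kappa^*(F - c, V) = 1$. So the equation is badly conditioned in all piecewise affine coordinates, while its relaxation $F(x) \le c$ can be conditioned almost perfectly for every sufficiently small tolerance $c$.
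\end{example}

\begin{thebibliography}{10}

\bibitem{Boege}
M.~Boege, G.~Hinojosa, and A.~Verjovsky.
\newblock Any smooth knot $\mathbb{S}^n \hookrightarrow \mathbb{R}^{n+2}$ is isotopic to a cubic knot contained in the canonical scaffolding of $\mathbb{R}^{n+2}$.
\newblock {\em arXiv: 0905.4053}, 2009.

\bibitem{Boumal}
N.~Boumal, C.~Criscitiello, and Q.~Rebjock.
\newblock Smooth, globally {P}olyak-{\L}ojasiewicz functions are nonlinear least-squares.
\newblock {\em arXiv: 2604.07972}, 2026.

\bibitem{ConwaySloane}
J.~H. Conway and N.~J.~A. Sloane.
\newblock {\em Sphere Packings, Lattices and Groups}.
\newblock Springer, New York, 3rd edition, 1999.

\bibitem{Davis}
D.~Davis, D.~Drusvyatskiy, K.~J. MacPhee, and C.~Paquette.
\newblock Subgradient methods for sharp weakly convex functions.
\newblock {\em J. Optim. Theory Appl.}, 179:962--982, 2018.

\bibitem{Dolgopolik}
M.~V. Dolgopolik.
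\newblock Nonlocal error bounds for piecewise affine functions.
\newblock {\em arXiv: 2210.02606}, 2022.

\bibitem{EpelmanFreund}
M.~Epelman and R.~M. Freund.
\newblock A new condition measure, preconditioners, and relations between different measures of conditioning for conic linear systems.
\newblock {\em SIAM J. Optim.}, 12:627--655, 2002.

\bibitem{GorokhovikZorko}
V.~V. Gorokhovik and O.~I. Zorko.
\newblock Piecewise affine functions and polyhedral sets.
\newblock {\em Optim.}, 31:209--221, 1994.

\bibitem{Gowda}
M.~S. Gowda.
\newblock An analysis of zero set and global error bound properties of a piecewise affine function via its recession function.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 17:594--609, 1996.

\bibitem{Grune}
L.~Gr\"une, E.~D. Sontag, and F.~R. Wirth.
\newblock Asymptotic stability equals exponential stability, and {ISS} equals finite energy gain---if you twist your eyes.
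\newblock {\em Systems Control Lett.}, 38:127--134, 1999.

\bibitem{Hoffman}
A.~J. Hoffman.
\newblock On approximate solutions of systems of linear inequalities.
\newblock {\em J. Res. Natl. Bur. Stand.}, 49:263--265, 1952.

\bibitem{Memoli}
F.~M\'emoli and O.~B. Okutan.
\newblock The distortion of the {R}eeb quotient map on {R}iemannian manifolds.
\newblock {\em arXiv: 1801.01562}, 2018.

\bibitem{Moser}
J.~Moser.
\newblock On the volume elements on a manifold.
\newblock {\em Trans. Amer. Math. Soc.}, 120:286--294, 1965.

\bibitem{Pena}
J.~Pe\~na, J.~C. Vera, and L.~F. Zuluaga.
\newblock New characterizations of {H}offman constants for systems of linear constraints.
\newblock {\em Math. Program.}, 187:79--109, 2021.

\bibitem{Polyak}
B.~T. Polyak.
\newblock Minimization of unsmooth functionals.
\newblock {\em USSR Comput. Math. Math. Phys.}, 9:14--29, 1969.

\bibitem{Robinson}
S.~M. Robinson.
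\newblock Some continuity properties of polyhedral multifunctions.
\newblock {\em Math. Program. Stud.}, 14:206--214, 1981.

\bibitem{Sontag}
E.~D. Sontag.
\newblock Smooth globally {PLI} functions are nonlinear least-squares, and so are their gradient-dominated cousins.
\newblock {\em arXiv: 2608.08849}, 2026.

\bibitem{Weinstein}
A.~Weinstein.
\newblock The cut locus and conjugate locus of a {R}iemannian manifold.
\newblock {\em Ann. of Math.}, 87:29--41, 1968.

\end{thebibliography}

\end{document}
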